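# A Square-Root Law for Repeated Features in the Convex Gaussian Min-Max Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much weight sharing a Gaussian matrix can contain before the classical Convex Gaussian Min-Max Theorem (CGMT) stops describing it. Let an $n\times n$ matrix be linear in $n^2/\rho$ independent Gaussian weights, where $2\le\rho\le n$. We show that the best such matrix obeys the CGMT with error $O(\sqrt\rho)$, uniformly over all convex-concave problems in the unit balls. We also show that no such matrix does better than $\Omega(\sqrt{\rho/\log(2n/\rho)})$. Thus $n/\varepsilon^2$ weights are sufficient for relative accuracy $\varepsilon$, and necessary up to a factor $\log(1/\varepsilon)$. Along the way we characterize the Gaussian matrices for which the CGMT is asymptotically valid, in terms of one left and one right matrix-vector product.

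## 1 INTRODUCTION

Take compact convex subsets $\mathcal X,\mathcal Y$ of the unit balls of $\mathbb R^n,\mathbb R^m$, and a continuous convex-concave function $\psi$ on $\mathcal X\times\mathcal Y$. We call this data a *program*. Its value at $A\in\mathbb R^{n\times m}$ is

$$\Phi(A)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ x^TAy+\psi(x,y).\tag{1}$$

For a matrix $Z$ with i.i.d. standard Gaussian entries, the CGMT predicts $\Phi(Z)$ from the alternative optimization

$$\Phi_{\mathcal A}=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \|x\|f^Ty+\|y\|h^Tx+\psi(x,y),\tag{2}$$

where $f,h$ are independent standard Gaussian vectors. The matrix can contribute a term of order $\sqrt{n+m}$ to the value, while the prediction errs by $O(1)$.

Bosch and Panahi (2025) introduced Gaussian Matrix Sums (GMS) to model repeated features, and attached an alternative optimization to each of them. For the real form of a complex Gaussian matrix, in which every weight occurs twice, their calculation returns (2) unchanged. This suggests that half of the randomness in $Z$ is superfluous. How much of it is superfluous, and what does removing it cost?

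We give the following answers.

1. If a square matrix has $\rho$ entries per independent weight, the least possible error of (2) is of order $\sqrt\rho$, up to a factor $\sqrt{\log(2n/\rho)}$.
2. We prove a comparison theorem whose error is linear in the deviation of the covariance from the i.i.d. one. It requires no smoothness, separability or strong convexity.
3. We give a necessary and sufficient condition for (2) to be asymptotically valid for a Gaussian matrix. It implies that weights can be copied $o(n)$ times each, up to signs, and no more often.

### 1.1 Relevance to Machine Learning

Regularized linear models take the form (1) after the loss is dualized, and many of their known learning curves come from (2). Weight sharing, for instance by hashing (Chen et al., 2015), reduces the number of free parameters of a matrix. Our results determine how far this reduction can go for a Gaussian design while all the predictions of (2) remain correct.

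## 2 RELATED WORKS

The CGMT rests on the inequality of Gordon (1985) and was developed by Stojnic (2013) and Thrampoulidis et al. (2014). Dhifallah and Lu (2021), Akhtiamov et al. (2024) and Mallory et al. (2025) treat sums of independent bilinear forms. The last of these allows a covariance that is a sum of $M$ Kronecker products of positive semidefinite matrices, and loses a factor $2^M$ in probability.

Bosch and Panahi (2025) state exact identities for every GMS. Ghane et al. (2026) give counterexamples to these identities, and prove an asymptotic theorem for matrix variables with a fixed number of columns. We use the definition of a GMS, but none of those identities. These works seek an alternative optimization for a given covariance. We keep (2) fixed and optimize over the covariance.

Matrices with little randomness have been studied for narrower classes of problems. Choromanski and Fagan (2016) recycle a budget of Gaussian variables in nonlinear embeddings. Dudeja et al. (2022) prove universality of least squares with separable regularizers and i.i.d. signals for nearly deterministic designs. We know of no earlier bounds that determine the number of weights needed for all convex-concave programs.

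Several of our tools come from earlier work. Gaussian interpolation through the inverse Hessian at a saddle point is used by Bosch (2026) for row-separable, strongly convex-concave problems. Our trace estimate applies the second-order Stein formula in the manner of Bellec and Zhang (2021). The conditioning in Lemma 2 is of Kac–Rice type (compare Asgari et al., 2025). It is followed by integration by parts and a Poincaré inequality, as in the resolvent analysis of Haagerup and Thorbjørnsen (2005). Our random choice of a sharing pattern parallels the construction of randomizing quantum channels with $O(n/\varepsilon^2)$ Kraus operators (Aubrun, 2009).

The usual comparison of Gaussian extrema (Chatterjee, 2005) pays the square root of the covariance error. With a random pattern, that route leads to roughly $n/\varepsilon^4$ weights. Theorem 2 removes this loss.

## 3 MAIN RESULTS

### 3.1 Notation

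We write $d=n+m$ and $z=(x,y)\in\mathbb R^d$, and let $\mathcal B$ be the product of the two unit balls. The blocks of a $d\times d$ matrix are $M_{xx},M_{xy},M_{yx},M_{yy}$. The operator, Frobenius and trace norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. The singular values are $s_1(M)\ge s_2(M)\ge\cdots$, and $\|M\|_{(k)}$ is the sum of the first $k$. The letters $c,C$ denote positive absolute constants. We set

$$S=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},\qquad Q_A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

A program has *modulus* $\mu$ if $\psi-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave. For $\mu>0$, problem (1) has a unique saddle point $\hat z(A)$.

### 3.2 The Cost of Repetition

**Definition 1 (Number of weights).** A *Gaussian matrix with $p$ weights* is a matrix $G=\sum_{i=1}^pg_iC_i$, with deterministic $C_i\in\mathbb R^{n\times m}$ and i.i.d. standard Gaussian $g_i$. Its *repetition factor* is $\rho=nm/p$.

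These are exactly the GMSs $\sum_kA_k^T\tilde GB_k$ whose i.i.d. core $\tilde G$ has $p$ entries. Indeed, one can take $\tilde G=(g_1,\dots,g_p)^T$, $B_k=e_k^T$ and $A_k^T=[C_1e_k,\dots,C_pe_k]$.

**Definition 2 (CGMT error).** We put $\mathcal E(G)=\sup|\mathbb E\Phi(G)-\mathbb E\Phi(Z)|$, where the supremum runs over all programs.

Replacing $\mathbb E\Phi(Z)$ by $\mathbb E\Phi_{\mathcal A}$ changes this quantity by at most $2\sqrt2$ (Appendix A). For $n=m$ the zero matrix has error of order $\sqrt n$, so $\mathcal E(G)/\sqrt n$ is the relative error.

**Theorem 1 (Square-root law).** *Let $n=m$ and $n\le p\le n^2/2$, and put $\rho=n^2/p$. Then*

$$c\sqrt{\frac{\rho}{\log(2n/\rho)}}\ \le\ \inf_G\mathcal E(G)\ \le\ C\sqrt\rho,$$

*where the infimum is over all Gaussian matrices with $p$ weights.*

**Remark 1.** For $Cn^{-1/2}\le\varepsilon\le c$, it follows that the least number $p(\varepsilon)$ of weights that allows relative error $\varepsilon$ satisfies

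$$\frac{cn}{\varepsilon^2\log(1/\varepsilon)}\le p(\varepsilon)\le\frac{Cn}{\varepsilon^2}.$$

#### 3.2.1 Proof Sketch

Let $\Delta(z)$ be the covariance matrix of $Q_Gz=(Gy,G^Tx)$ minus that of $Q_Zz$:

$$\Delta(z)=\begin{pmatrix}\mathbb E[Gyy^TG^T]-\|y\|^2I&\mathbb E[Gyx^TG]-xy^T\\ \mathbb E[G^Txy^TG^T]-yx^T&\mathbb E[G^Txx^TG]-\|x\|^2I\end{pmatrix}.\tag{3}$$

Along an interpolation from $Z$ to $G$, the expected value changes at the rate $\frac12\mathbb E\operatorname{Tr}[J\Delta(\hat z)]$. Here $J$ is the response of the saddle point to a linear perturbation.

Without strong convexity $J$ can be large. We show that its diagonal blocks nevertheless have weighted traces $O(\sqrt n)$. We also show that its off-diagonal block has Frobenius norm $O(1)$ once it is averaged over matrices with the same saddle point. A random pattern $(C_i)$ then gives the upper bound.

For the lower bound, a shortage of weights forces $Gy$ and $G^Tx$ to be correlated for some $x,y$. We construct quadratic programs that detect this correlation. The full proof is in Appendix E and relies on the next two theorems.

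### 3.3 Comparison with the I.I.D. Matrix

In this subsection $n,m$ and $p$ are arbitrary. Define

$$\eta(G)=\sup_{\|x\|=\|y\|=1}\big|\operatorname{Var}(x^TGy)-1\big|,\qquad \kappa(G)=\sup_{z\in\mathcal B}\|\Delta_{xy}(z)\|_F,\qquad \delta(G)=\sup_{z\in\mathcal B}\|\Delta(z)\|_*.$$

**Theorem 2 (Linear comparison).** *Every Gaussian matrix satisfies*

$$\mathcal E(G)\le 2+6\kappa(G)+8\eta(G)\sqrt d.$$

**Theorem 3 (Characterization).** *Every Gaussian matrix has the following two properties.*

*(a) $\mathcal E(G)\le\sqrt{2\delta(G)}$. For a program of modulus $\mu>0$, $|\mathbb E\Phi(G)-\mathbb E\Phi(Z)|\le\delta(G)/(2\mu)$.*

*(b) For all $z\in\mathcal B$ and $1\le k\le d$,*

$$\|\Delta(z)\|_{(k)}\le C\,\mathcal E(G)\big(\sqrt k+\mathcal E(G)\big).$$

*In particular, along any sequence of Gaussian matrices, $\mathcal E(G)=o(\sqrt d)$ if and only if $\delta(G)=o(d)$.*

The proofs are in Appendices C and D. Since $\mathcal E(G)$ controls all programs at once, it also controls their solutions.

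**Theorem 4 (Law of the solution).** *For a program of modulus $\mu>0$ and a $1$-Lipschitz function $\phi:\mathbb R^d\to\mathbb R$,*

$$|\mathbb E\phi(\hat z(G))-\mathbb E\phi(\hat z(Z))|\le5\sqrt{\mathcal E(G)/\mu}.$$

This is proved in Appendix F.

## 4 SPECIAL CASES

When the bilinear form has the correct variance, Theorems 2 and 3 determine the error of each individual matrix up to a logarithm and an additive constant.

**Corollary 1 (Isotropic form).** *If $\operatorname{Var}(x^TGy)=\|x\|^2\|y\|^2$ for all $x,y$, then*

$$\frac{c\,\kappa(G)}{\sqrt{\log(2d)}}\le\mathcal E(G)\le2+6\kappa(G).$$

The example that prompted our question is of this kind.

**Corollary 2 (Complex form).** *Let $G=\begin{pmatrix}G_1&-G_2\\G_2&G_1\end{pmatrix}$, where $G_1,G_2$ are independent i.i.d. standard Gaussian matrices of any size. Then $0<\mathcal E(G)\le2$.*

So real and complex matrices do not give exactly the same expected values, but the difference is bounded in all dimensions. Both corollaries are proved in Appendix G.

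## 5 APPLICATIONS

### 5.1 Exact Copies of Features

The entries of the matrix constructed for Theorem 1 are linear combinations of weights. The threshold $\rho=o(n)$ can also be reached by plain copying.

**Corollary 3 (Signed copies).** *Let $\rho\ge2$ divide $n$. There is an $n\times n$ matrix $G_{ij}=\sigma_{ij}g_{w(i,j)}$, with deterministic signs $\sigma_{ij}$ and each weight used exactly $\rho$ times, such that*

$$\delta(G)\le C\sqrt n\,(\sqrt\rho+\log^2n).$$

*Hence $\mathcal E(G)=o(\sqrt n)$ whenever $\rho=o(n)$. On programs of modulus $\sqrt n$ the error is at most $C(\sqrt\rho+\log^2n)$.*

By Theorem 1, no choice of signs and positions gives $\mathcal E(G)=o(\sqrt n)$ when $\rho/n$ stays bounded away from zero.

### 5.2 Regularized Regression

For $\lambda\ge0$ let $\ell(w)=\max_{\|y\|\le1}\,y^Tw-\frac\lambda2\|y\|^2$. This is the square-root loss if $\lambda=0$ and a Huber loss otherwise. For a signal $\theta^*$, a noise vector $\nu$ and a continuous convex regularizer $R$, consider

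$$\min_{\|\theta-\theta^*\|\le1}\ \ell\Big(\tfrac1{\sqrt n}G^T(\theta-\theta^*)-\nu\Big)+R(\theta).$$

Multiplied by $\sqrt n$, this is a program in $x=\theta-\theta^*$. For the matrix of Theorem 1, its expected optimal value is therefore within $C\sqrt{n/p}$ of the i.i.d. one. This holds for all $R,\theta^*,\nu,\lambda$ simultaneously.

If $\lambda>0$ and $R$ is $\lambda$-strongly convex, the program has modulus $\lambda\sqrt n$. Theorem 4 then places the laws of the two estimators within Wasserstein-1 distance $C\lambda^{-1/2}(n/p)^{1/4}$.

## 6 CONCLUSION

A well-chosen sharing pattern with repetition factor $\rho$ costs $O(\sqrt\rho)$ in the CGMT, and no pattern costs much less. Two gaps remain. We have not removed the factor $\sqrt{\log(2n/\rho)}$ from the lower bound. For signed copies we have found the exact threshold, but have proved the square-root rate only for programs of modulus $\sqrt n$ and $\rho\ge\log^4n$.

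## A Results Used from the Literature

**CGMT** (Thrampoulidis et al., 2014). For every program, $a\in\mathbb R$ and $t>0$,
$$\Pr(|\Phi(Z)-a|>t)\le2\Pr(|\Phi_{\mathcal A}-a|\ge t).$$
Since $\Phi_{\mathcal A}$ is $\sqrt2$-Lipschitz in $(f,h)$, its variance is at most $2$. Hence $\mathbb E|\Phi(Z)-\mathbb E\Phi_{\mathcal A}|\le2\sqrt2$.

**Second-order Stein inequality** (Bellec and Zhang, 2021). If $g$ is standard Gaussian in $\mathbb R^m$ and $F:\mathbb R^m\to\mathbb R^m$ is Lipschitz, then
$$\mathbb E\big(g^TF(g)-\operatorname{div}F(g)\big)^2\le\mathbb E\|F\|^2+\mathbb E\|DF\|_F^2.$$

**Poincaré inequality** (Brascamp and Lieb, 1976). Under a density proportional to $e^{-U}$ with $\nabla^2U\succeq\frac12I$, we have $\operatorname{Var}F\le2\,\mathbb E\|\nabla F\|^2$.

**Square roots** (Powers and Størmer, 1970). Positive semidefinite matrices satisfy $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_*$.

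**Regularization** (Lasry and Lions, 1986). Let $\phi$ be bounded and $1$-Lipschitz, and let $r>0$. There is a $1$-Lipschitz $\phi_r$ with $|\phi-\phi_r|\le r$ whose gradient is $1/r$-Lipschitz.

**Matrix concentration** (Brailovskaya and van Handel, 2024). Let $Y$ be a sum of independent centered $D\times D$ matrices of norm at most $1$, with $D\ge2$. Let $\sigma^2=\max(\|\mathbb EYY^T\|,\|\mathbb EY^TY\|)$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. Then
$$\mathbb E\|Y\|\le2\sigma+C\big(v^{1/2}\sigma^{1/2}\log^{3/4}D+\sigma^{2/3}\log^{2/3}D+\log D\big).$$

## B Smoothing and Interpolation

### B.1 Problem Setup

Adding $\frac\mu2(\|x\|^2-\|y\|^2)$ to $\psi$ produces a program of modulus $\mu$. It changes $\mathbb E\Phi(G)-\mathbb E\Phi(Z)$ by at most $\mu$. We therefore fix a program of modulus $\mu>0$.

If $L$ has modulus $\mu$ and saddle point $z=(x,y)$, then for all feasible $x',y'$,

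$$L(x',y)\ge L(z)+\tfrac\mu2\|x'-x\|^2,\qquad L(x,y')\le L(z)-\tfrac\mu2\|y'-y\|^2.\tag{4}$$

Let $F$ be $s$-Lipschitz. Fixing $x$ for an upper bound and $y$ for a lower bound gives

$$\big|\min\max(L+F)-L(z)-F(z)\big|\le s^2/(2\mu).\tag{5}$$

For $\beta\in\mathbb R^d$, let $\Psi(\beta)$ and $\zeta(\beta)$ be the value and the saddle point of $\psi(z)+\beta^Tz$. By (5), $\nabla\Psi=\zeta$. Adding the inequalities (4) for $\beta$ and $\beta'$ gives

$$\mu\|\zeta(\beta)-\zeta(\beta')\|^2\le-\big\langle S(\zeta(\beta)-\zeta(\beta')),\,\beta-\beta'\big\rangle.\tag{6}$$

A point $z$ is the saddle point of (1) if and only if $z=\zeta(Q_Az)$. In that case $\Phi(A)=\Psi(Q_Az)-x^TAy$.

### B.2 Smooth Models

A *smooth model of modulus $\mu$* is a smooth function $\Psi$ whose gradient $\zeta$ takes values in $\mathcal B$ and satisfies (6). Given a smooth model, a matrix $A$ and a vector $b\in\mathbb R^d$, consider the equations

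$$z=\zeta(\beta),\qquad \beta=b+Q_Az,\tag{7}$$

and put $\Phi(A,b)=\Psi(\beta)-x^TAy$. A solution exists by Brouwer's theorem. It is unique by (6) and the identity

$$\langle Sw,Q_Aw\rangle=0\quad\text{for all }w\in\mathbb R^d.\tag{8}$$

Every program of modulus $\mu$ is a limit of smooth models. To see this, convolve its function $\Psi$ with a smooth probability density supported in the ball of radius $\tau$. Jensen's inequality preserves (6), and the new gradient still takes values in $\mathcal X\times\mathcal Y$. The function and its gradient converge uniformly as $\tau\to0$.

By compactness and uniqueness, $z\to\hat z(A)$ and $\Phi(A,b)\to\Phi(A)$ as $\tau\to0$ and $b\to0$. Expectations converge too, also when $b\sim\mathcal N(0,\tau^2I)$, because $|\Phi(A,b)|\le\max|\psi|+\sqrt2(\tau+\|b\|)+3\|A\|$.

Call a symmetric matrix $J$ *admissible* if

$$\mu\|Jv\|^2\le-\langle SJv,v\rangle\quad\text{for all }v.\tag{9}$$

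This implies $\|J\|\le1/\mu$ and $J_{xx}\preceq0\preceq J_{yy}$.

By (6), $J_0=\nabla^2\Psi(\beta)$ is admissible. If $w=J_0(v+Q_Aw)$, then (8) and (9) give $\mu\|w\|^2\le-\langle Sw,v\rangle$. Hence $I-J_0Q_A$ is invertible, and the *response matrix*

$$J=(I-J_0Q_A)^{-1}J_0=J_0(I-Q_AJ_0)^{-1}\tag{10}$$

is admissible. By the implicit function theorem, $z$ is smooth in $A$. Differentiating in a direction $B\in\mathbb R^{n\times m}$ gives

$$\partial_Bz=JQ_Bz,\qquad\partial_B\Phi=x^TBy,\qquad\partial_B^2\Phi=(Q_Bz)^TJ(Q_Bz).\tag{11}$$

### B.3 The $t$-derivative

Let $G_t=\sqrt t\,G+\sqrt{1-t}\,Z$, with $G$ and $Z$ independent. Let $z_t$ and $J_t$ be the solution and the response at $(G_t,b)$. The derivatives in (11) are bounded, so Gaussian integration by parts gives

$$\mathbb E\Phi(G,b)-\mathbb E\Phi(Z,b)=\frac12\int_0^1\mathbb E\operatorname{Tr}[J_t\Delta(z_t)]\,dt.\tag{12}$$

## C Proof of Theorem 2

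In the next two lemmas we take a smooth model of modulus $\mu\ge2$ and $A=A_0+Z$ with $A_0$ fixed. The vector $b$ is a nondegenerate Gaussian vector independent of $Z$.

### C.1 The Diagonal Blocks

**Lemma 1.** *Both $\mathbb E[\|x\|\operatorname{Tr}J_{yy}]$ and $\mathbb E[\|y\|\,|\operatorname{Tr}J_{xx}|]$ are at most $4\sqrt d$.*

*Proof.* View $y$ as a function of row $i$ of $Z$. By (11), its divergence is
$$\sum_j\frac{\partial y_j}{\partial Z_{ij}}=(J_{xy}y)_i+x_i\operatorname{Tr}J_{yy}.$$
Also $\sum_{i,j}\|\partial y/\partial Z_{ij}\|^2\le\|J\|^2\sum_{i,j}(x_i^2+y_j^2)\le d$.

Apply the second-order Stein inequality to each row, conditionally on $b$ and the other rows, and sum over $i$. This yields
$$\mathbb E\big\|Zy-J_{xy}y-(\operatorname{Tr}J_{yy})\,x\big\|^2\le2d.$$
Since $\mathbb E\|Z\|\le\sqrt{2d}$, we obtain $\mathbb E[\|x\|\operatorname{Tr}J_{yy}]\le2\sqrt{2d}+\frac12\le4\sqrt d$. The second bound follows in the same way from the columns. ∎

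### C.2 The Off-Diagonal Block

**Lemma 2.** *Almost surely, $\big\|\mathbb E[J_{xy}\mid z]\big\|_F\le3$.*

*Proof.* **Step 1: the conditional law.** For fixed $A$, the map $\beta\mapsto b=\beta-Q_A\zeta(\beta)$ is a diffeomorphism, by Section B.2. Its Jacobian $\det(I-Q_AJ_0(\beta))$ never vanishes and equals $1$ at $A=0$, so it is positive. If $\varphi$ denotes the density of $b$, then $(Z,\beta)$ has density proportional to
$$e^{-\|Z\|_F^2/2}\;\varphi\big(\beta-Q_A\zeta(\beta)\big)\,\det\big(I-Q_AJ_0(\beta)\big).$$

Condition on $\beta$, which fixes $z$ and $J_0$. Let $P_1,P_2$ be the orthogonal projections onto $x^\perp,y^\perp$. Put $W=P_1ZP_2$, and condition also on $Z-W$. Since $Q_Wz=0$, the factor $\varphi$ does not depend on $W$. Thus $W$ has conditional density proportional to
$$e^{-\|W\|_F^2/2}\det(I-Q_AJ_0).$$
For the rest of the proof, $\mathbb E$ and a bar both denote expectation under this law.

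Let $N=N(W)$ be the compression of $J$ to $x^\perp\oplus y^\perp$. We work in orthonormal bases of these two spaces. The compression commutes with $S$, so $N$ is admissible. From (10),

$$N=N(0)\,(I+Q_WN),\qquad\partial_BN=NQ_BN,\qquad\partial_B\log\det(I-Q_AJ_0)=-2\langle B,N_{xy}\rangle.\tag{13}$$

The second derivative of the log-determinant is $-\operatorname{Tr}(Q_BNQ_BN)$. Its absolute value is at most $2\|B\|_F^2/\mu^2\le\frac12\|B\|_F^2$. The Poincaré inequality therefore applies to $W$.

**Step 2: integration by parts.** Put
$$\alpha=-\operatorname{Tr}N_{xx}\ge0,\qquad\alpha'=\operatorname{Tr}N_{yy}\ge0,\qquad D=\operatorname{diag}(\alpha'I,\alpha I).$$
Summing over the matrix units $B$ gives $\sum_BQ_BNQ_B=SD+Q_{N_{xy}}$. Integration by parts and (13) then give
$$\mathbb E[Q_WN]=\mathbb E\big[(SD-Q_{N_{xy}})N\big].$$

Let $I_x=\binom I0$ and $M=NI_x=\binom{N_{xx}}{N_{yx}}$. Taking expectations in the first identity of (13), we find
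$$\bar M=N(0)V,\qquad V=I_x+\mathbb E\big[(SD-Q_{N_{xy}})M\big].$$
Since $N(0)$ is admissible, $-\langle S\bar M,V\rangle\ge0$. Written out, this says

$$\mathbb E\big[\alpha'\langle\bar N_{xx},N_{xx}\rangle\big]+\mathbb E\big[\alpha\langle\bar N_{yx},N_{yx}\rangle\big]\le\bar\alpha+\mathbb E\langle S\bar M,Q_{N_{xy}}M\rangle.\tag{14}$$

**Step 3: the estimates.** Summing (9) over a basis of $x^\perp$ gives $\|M\|_F^2\le\alpha/\mu$. The last term in (14) is therefore at most $\bar\alpha/\mu^2\le\bar\alpha/4$. The first term is nonnegative, because $N_{xx}$ and $\bar N_{xx}$ are both negative semidefinite.

Next, $\partial_B\alpha=-2\operatorname{Tr}(N_{xx}BN_{yx})$, so $\|\nabla\alpha\|^2\le4\alpha/\mu^3$. The Poincaré inequality gives $\operatorname{Var}\alpha\le8\bar\alpha/\mu^3\le\bar\alpha$. With $s=\|\bar N_{yx}\|_F$, the Cauchy–Schwarz inequality now yields
$$\mathbb E\big[\alpha\langle\bar N_{yx},N_{yx}\rangle\big]\ge\bar\alpha s^2-\sqrt{\bar\alpha}\cdot s\sqrt{\bar\alpha/\mu}\ge\bar\alpha\big(s^2-s/\sqrt2\big).$$

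If $\bar\alpha=0$, then $M=0$ and $s=0$. Otherwise (14) gives $s^2-s/\sqrt2\le5/4$, so $s\le2$.

Finally, $J_{xy}-P_1J_{xy}P_2$ is a sum of two matrices of rank at most one and norm at most $\frac12$. Hence $\|\bar J_{xy}\|_F\le3$. Averaging over the conditioning variables with $z$ fixed completes the proof. ∎

### C.3 Return to the Original Problem

Take a smooth model of modulus $2$ and an independent $b\sim\mathcal N(0,\tau^2I)$. Fix $t<1$, condition on $G$, and put $\sigma=\sqrt{1-t}$.

The model $\beta\mapsto\Psi(\sigma\beta)/\sigma$ has modulus $2/\sigma\ge2$. At $(G_t/\sigma,b/\sigma)$ it has solution $z_t$ and response $\sigma J_t$. Thus both lemmas apply to $\sigma J_t$.

By (3), $\|\Delta_{xx}(z)\|\le\eta(G)\|y\|^2$ and $\|\Delta_{yy}(z)\|\le\eta(G)\|x\|^2$. The diagonal blocks of $J_t$ are semidefinite, and $\Delta_{xy}(z_t)$ is a function of $z_t$. Therefore
$$\big|\mathbb E\operatorname{Tr}[J_t\Delta(z_t)]\big|\le\frac{8\eta(G)\sqrt d+6\kappa(G)}{\sqrt{1-t}}.$$

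Insert this in (12) and let $\tau\to0$. Every program of modulus $2$ then has error at most $8\eta(G)\sqrt d+6\kappa(G)$. Passing to arbitrary programs costs $2$, by Section B.1. ∎

## D Proof of Theorem 3

### D.1 Part (a)

We have $|\operatorname{Tr}[J_t\Delta(z_t)]|\le\delta(G)/\mu$. So (12) gives the bound $\delta(G)/(2\mu)$ for programs of modulus $\mu$. Hence $\mathcal E(G)\le\mu+\delta(G)/(2\mu)$ for every $\mu>0$, and we optimize over $\mu$. ∎

### D.2 Part (b)

Write $\mathcal E=\mathcal E(G)$ and $\theta=\max_{\|z\|\le1}\|\Delta(z)\|_{(k)}$. Since $\Delta$ is a quadratic form in $z$, it suffices to show $\theta\le C\mathcal E(\sqrt k+\mathcal E)$. Polarization gives

$$\|\Delta(z)-\Delta(z')\|_{(k)}\le\theta\,\|z-z'\|\,\|z+z'\|.\tag{15}$$

Choose $z_0=(x_0,y_0)$ of norm $\frac12$ such that $\Delta_0=\Delta(z_0)$ has $\|\Delta_0\|_{(k)}=\theta/4$. Choose a symmetric $U$ of rank at most $k$ with $\|U\|\le1$ and $\operatorname{Tr}(U\Delta_0)=\theta/4$. Its range lies in a space $V=V_1\oplus V_2$, where $V_1\subset\mathbb R^n$ and $V_2\subset\mathbb R^m$ have dimension at most $k$.

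**An a priori bound.** For a unit vector $y$, consider the program with $\mathcal X$ the unit ball of $V_1$, $\mathcal Y=\{y\}$ and $\psi=0$. It shows that $\mathbb E\|P_{V_1}Gy\|\le\sqrt k+\mathcal E$. The same bound holds for $P_{V_2}G^Tx$.

A centered Gaussian vector satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. By Hölder's inequality, it then satisfies $\mathbb E\|\xi\|^2\le3(\mathbb E\|\xi\|)^2$. With $\sigma=2(\sqrt k+\mathcal E)$ we conclude that

$$\mathbb E\|P_VQ_{G_t}w\|^2\le\sigma^2\|w\|^2\quad\text{for all }w\in\mathbb R^d,\ t\in[0,1].\tag{16}$$

**Two test programs.** Put $\mu=648\sigma$. Let $\mathcal X$ and $\mathcal Y$ be the balls of radius $\frac12$ about $x_0$ in $x_0+V_1$ and about $y_0$ in $y_0+V_2$. Let $K_\pm=2S\pm U$, regarded as operators on $V$, and set
$$\psi_\pm(z)=\tfrac{9\mu}2\,(z-z_0)^TK_\pm^{-1}(z-z_0).$$

For $u=K_\pm v$ we have $u^TSv\ge\|v\|^2\ge\|u\|^2/9$. Thus $K_\pm$ is invertible. Taking $u$ in $V_1$ or in $V_2$ shows that $\psi_\pm$ has modulus $\mu$.

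Wherever $\|\zeta(\beta)-z_0\|<\frac12$, the constraints are inactive and
$$\zeta(\beta)=z_0+J^\pm\beta,\qquad J^\pm=-\frac{K_\pm P_V}{9\mu}.$$
Since $z_0=\zeta(0)$, relations (6) and (8) give $\|\hat z(A)-z_0\|\le\|P_VQ_Az_0\|/\mu$. By (16),

$$\mathbb E\|\hat z(G_t)-z_0\|^2\le\sigma^2/\mu^2.\tag{17}$$

**Evaluating the derivative.** Apply (12) with $b=0$ to the smoothed test programs, and let $\tau\to0$. All estimates below are for this limit, which is justified by dominated convergence. The matrix $J_t$ is symmetric with range in $V$, so it has rank at most $2k$. We use $\|\cdot\|_{(2k)}\le2\|\cdot\|_{(k)}$.

First, $\|z_t+z_0\|\le2$. So (15) and (17) show that replacing $\Delta(z_t)$ by $\Delta_0$ changes $\mathbb E\operatorname{Tr}[J_t\Delta(z_t)]$ by at most $4\theta\sigma/\mu^2$.

Second, let $\Omega$ be the event $\|\hat z(G_t)-z_0\|<\frac12$. Its complement has probability at most $4\sigma^2/\mu^2$. There we use the bound $|\operatorname{Tr}[(J_t-J^\pm)\Delta_0]|\le\theta/\mu$.

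Third, on $\Omega$ we have $J_0=J^\pm$ for small $\tau$, so (10) gives $J_t-J^\pm=J_tP_VQ_{G_t}J^\pm$. The deterministic matrix $J^\pm\Delta_0$ has trace norm at most $\theta/(2\mu)$. Applying (16) to each term of its singular value decomposition,
$$\mathbb E\big[1_\Omega\,|\operatorname{Tr}[(J_t-J^\pm)\Delta_0]|\big]\le\mu^{-1}\,\mathbb E\|P_VQ_{G_t}J^\pm\Delta_0\|_*\le\frac{\theta\sigma}{2\mu^2}.$$

The three errors add up to at most $9\theta\sigma/\mu^2=\theta/(72\mu)$. Hence (12) yields
$$|\operatorname{Tr}(J^\pm\Delta_0)|\le2\mathcal E+\frac{\theta}{72\mu}.$$
These two traces differ by $2\operatorname{Tr}(U\Delta_0)/(9\mu)=\theta/(18\mu)$. Therefore $\theta\le144\mu\mathcal E$, which proves (b).

The last assertion of the theorem follows from (a) and from (b) with $k=d$. ∎

## E Proof of Theorem 1

### E.1 The Upper Bound

Draw independent i.i.d. standard Gaussian matrices $Y_1,\dots,Y_p$ and consider the 4-linear form
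$$T(x,y,x',y')=\frac1p\sum_{i=1}^p(x^TY_iy)(x'^TY_iy')-\langle x,x'\rangle\langle y,y'\rangle.$$
For fixed unit vectors, Bernstein's inequality gives $\Pr(|T|>s)\le2e^{-cp\min(s,s^2)}$.

The norm of $T$ is at most twice its maximum over a product of four $\frac18$-nets of the sphere. Such a product can be chosen with at most $17^{4n}$ points. Since $p\ge n$, some realization has $\|T\|\le C\sqrt{n/p}$.

Fix this realization and put $C_i=Y_i/\sqrt p$. Then $\eta(G)\le\|T\|$. Also $u^T\Delta_{xy}(z)v=T(u,y,x,v)$, so $\kappa(G)\le\sqrt n\,\|T\|$. Theorem 2 gives $\mathcal E(G)\le2+Cn/\sqrt p\le C\sqrt\rho$. ∎

### E.2 The Lower Bound

Let $G$ have $p$ weights and write $\mathcal E=\mathcal E(G)$. Since $\rho\le n$, we may assume $\mathcal E\le c_0\sqrt n$ for a small absolute constant $c_0$. Theorem 3(b) then gives $\delta(G)\le n/20$.

For unit vectors $x,y$ define the $n\times p$ matrices
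$$L_y=[C_1y,\dots,C_py],\qquad L'_x=[C_1^Tx,\dots,C_p^Tx].$$
By (3), $\|L_yL_y^T-I\|_*\le n/20$, and likewise for $L'_x$. Moreover,
$$L_yL_x'^T=xy^T+\Delta_{xy}(z).$$

Let $x,y$ be independent and uniform on the sphere. Then $L_y^TL_y$ and $L_x'^TL'_x$ have the same mean, namely $\Gamma=(\langle C_i,C_j\rangle/n)_{i,j\le p}$.

Let $\tilde L_y$ and $\tilde L'_x$ be obtained by replacing each singular value $s$ by $\min(s,1)$. Put $M=\mathbb E\tilde L_y^T\tilde L_y$ and $M'=\mathbb E\tilde L_x'^T\tilde L'_x$. Each of these matrices has trace at least $0.95n$ and lies within $n/20$ of $\Gamma$ in trace norm. The Powers–Størmer inequality gives
$$2\operatorname{Tr}(M^{1/2}M'^{1/2})\ge\operatorname{Tr}M+\operatorname{Tr}M'-\|M-M'\|_*\ge1.8n.$$
These are $p\times p$ matrices, so by the Cauchy–Schwarz inequality,
$$\mathbb E\|\tilde L_y\tilde L_x'^T\|_F^2=\operatorname{Tr}(MM')=\|M^{1/2}M'^{1/2}\|_F^2\ge\frac{(0.9n)^2}{p}=0.81\rho.$$

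Fix $x,y$ with $\|\tilde L_y\tilde L_x'^T\|_F^2\ge0.81\rho$. The matrix $\tilde L_y\tilde L_x'^T$ has norm at most $1$. It is obtained from $L_yL_x'^T$ by multiplying on both sides by contractions. Since $xy^T$ has rank one and $\rho\ge2$, it follows that

$$\sum_{i=1}^n\min\big(1,s_i(\Delta_{xy}(z))\big)^2\ge0.81\rho-1\ge0.3\rho.\tag{18}$$

On the other hand, Theorem 3(b) gives

$$s_i(\Delta_{xy}(z))\le\frac{\|\Delta(z)\|_{(i)}}i\le\frac{C\mathcal E}{\sqrt i}\qquad\text{for }i>\mathcal E^2.\tag{19}$$

Thus $\mathcal E>0$, and the left side of (18) is at most $C\mathcal E^2(1+\log(n/\mathcal E^2))$.

With $u=\mathcal E^2/n\le1$, we have shown $u(1+\log(1/u))\ge c\rho/n$. The left side is at most $2\sqrt u$, so $1+\log(1/u)\le C\log(2n/\rho)$. Substituting this back gives $\mathcal E^2\ge c\rho/\log(2n/\rho)$. ∎

## F Proof of Theorem 4

We may truncate $\phi$ so that it is bounded, without changing it on $\mathcal B$. Let $\phi_r$ be its Lasry–Lions regularization.

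The function $\psi+\mu r\phi_r$ is convex-concave, so it defines a program. By (5), its value at $A$ differs from $\Phi(A)+\mu r\,\phi_r(\hat z(A))$ by at most $\mu r^2/2$. Applying Definition 2 to both programs gives
$$|\mathbb E\phi(\hat z(G))-\mathbb E\phi(\hat z(Z))|\le2r+\frac{2\mathcal E(G)+\mu r^2}{\mu r}.$$
The infimum over $r>0$ is at most $5\sqrt{\mathcal E(G)/\mu}$. ∎

## G Proof of the Corollaries

### G.1 Proof of Corollary 1

Here $\eta(G)=0$, so the upper bound is Theorem 2.

The Cauchy–Schwarz inequality gives $\|\Delta_{xy}(z)\|\le2$ on $\mathcal B$. Use this bound for the singular values with $i\le\mathcal E(G)^2$. For the others use (19), which holds for every Gaussian matrix. Summing the squares yields $\kappa(G)^2\le C\mathcal E(G)^2\log(2d)$. ∎

### G.2 Proof of Corollary 2

Identify the real vectors with complex ones. Then
$$\operatorname{Cov}(u^TGy,\,x^TGv)=\operatorname{Re}\big[(u^*x)(v^*y)\big].$$
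So the diagonal blocks of $\Delta(z)$ vanish, and $\Delta_{xy}(z)=-(\mathrm ix)(\mathrm iy)^T$, where $\mathrm ix$ and $\mathrm iy$ are read as real vectors. Thus $\delta(G)=2$. Theorem 3(a) gives $\mathcal E(G)\le2$, and Theorem 3(b) gives $\mathcal E(G)>0$. ∎

### G.3 Proof of Corollary 3

Split each cyclic diagonal $\{(i,i+a):i\in\mathbb Z_n\}$ into groups of $\rho$ cells, uniformly at random and independently over $a$. Each group receives its own weight.

Call a row or a column a *line*. Every line meets every diagonal once. For two distinct lines, count the groups that contain two distinct cells, one on each line. This count is a sum of at most $n$ independent Bernoulli variables of mean at most $\rho/n$. By the Chernoff and union bounds, we can fix a partition in which all these counts are at most $C(\rho+\log n)$.

Now draw independent uniform signs $\sigma_{ij}$, and define two $n^2\times n^2$ matrices $Y$ and $Y'$. For each ordered pair of distinct cells $(i,j),(i',j')$ in a common group, place $\sigma_{ij}\sigma_{i'j'}$

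- in row $(i,i')$ and column $(j,j')$ of $Y$;
- in row $(i,j')$ and column $(i',j)$ of $Y'$.

All other entries are zero. Pairs of equal cells reproduce the i.i.d. covariance, so
$$\operatorname{vec}\Delta_{xx}=Y(y\otimes y),\qquad\operatorname{vec}\Delta_{yy}=Y^T(x\otimes x),\qquad\operatorname{vec}\Delta_{xy}=Y'(x\otimes y).$$

The groups contribute independent centered signed partial permutation matrices $Y_w$ to $Y$. The sums $\sum_wY_wY_w^T$ and $\sum_wY_w^TY_w$ are diagonal, and their nonzero entries are among the counts above. Distinct sign products are uncorrelated and each occurs twice, so the covariance matrix of the entries has norm $2$. The same statements hold for $Y'$.

The inequality of Brailovskaya and van Handel gives
$$\mathbb E(\|Y\|+\|Y'\|)\le C(\sqrt\rho+\log^2n).$$
Fix signs that attain this bound. For $z\in\mathcal B$,
$$\|\Delta(z)\|_*\le\sqrt{2n}\,\|\Delta(z)\|_F\le C\sqrt n\,(\sqrt\rho+\log^2n).$$
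The remaining claims follow from Theorem 3(a). ∎
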